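# Global regularity of linear complementarity problems for the polyhedral Newton-min algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** The convergence theory of the polyhedral Newton-min algorithm rests on a condition called PNM-regularity. We ask which linear complementarity problems satisfy it at every point. Problems with a P-matrix do, but so do some problems with many solutions. Assuming that the kink tolerance is finite and that 1 is not an eigenvalue of the matrix, we determine all the matrices that can occur. Each irreducible diagonal block either is a P-matrix, or is decoupled and is a principal pivot transform of an N-matrix $W$ for which $(\mathrm{Id}-W)^{-1}$ is a Z-matrix. The possible right-hand sides are described exactly for zero tolerance, and up to a margin proportional to the tolerance otherwise. Under the same assumptions, the number of solutions is a power of two. Without these assumptions, we characterize the matrices for which the algorithm solves every feasible problem from every starting point. Almost all these feasible problems again have a power of two as their number of solutions. This follows from a general theorem: if a matrix with nonzero principal minors has an invariant number of solutions, that number is $2^k$, where $k$ counts the irreducible diagonal blocks that are not P-matrices.

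**Keywords** global convergence · invariant number of solutions · linear complementarity problem · N-matrix · P-matrix · polyhedral Newton-min algorithm · regularity

**Mathematics Subject Classification (2020)** 15B48 · 49M15 · 65K15 · 90C33

## 1 Introduction

### 1.1 The question

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the problem $\mathrm{LCP}(M,q)$ asks for $x\in\mathbb R^n$ such that

$$0\le x\perp y\ge0,\qquad\text{where } y:=Mx+q. \tag{1.1}$$

It is *feasible* if some $x$ satisfies $x\ge0$ and $y\ge0$. Its solutions are the zeros of $H(x):=\min(x,y)$, hence of $\theta:=\frac12\|H\|^2$.

Dussault, Frappier and Gilbert [3] minimize $\theta$ with the *polyhedral Newton-min* (PNM) algorithm. When $x_i$ and $y_i$ are negative and differ by less than a *kink tolerance* $\tau$, this method replaces the $i$th Newton equation by two inequalities. They prove that an accumulation point is a solution if it is *PNM-regular*. Accumulation points are not known in advance, so one would like to know when this condition holds everywhere.

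A proper smooth map of $\mathbb R^n$ whose Jacobian is everywhere nonsingular has exactly one zero, by Hadamard's theorem. PNM-regularity behaves differently. It holds everywhere for P-matrices, but also for $M=-\mathrm{Id}$ and $q=(1,\dots,1)$, where there are $2^n$ solutions. This suggests two questions.

- Which problems (1.1) are PNM-regular at every point, and how many solutions can they have?
- For which matrices does the algorithm solve every feasible problem from every starting point?

### 1.2 A few earlier results

The first question does not seem to have been raised. The second is in the spirit of Ben Gharbia and Gilbert [1], who characterize P-matrices through the behavior of the plain Newton-min iteration.

Murty [10] showed that a matrix with the same number of solutions for every $q$ is a P-matrix. The solutions of problems with an N-matrix were counted in [6,11]. Our lemma 3.2 is a part of those results, reproved here. The coordinates $x-y$ used in section 3 are customary for piecewise linear equations; see [5].

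Stone [12,13] studied the matrices whose number of solutions is constant in the interior of the set of solvable right-hand sides. As we recall it, his thesis asks whether this constant must be a power of two. We have not been able to check its wording, and we know of no earlier proof, even for nonzero principal minors. The use of reflecting facets in section 4.1 is classical [12,13], [2; chapter 6]. We also recall the passage to principal submatrices, in lemma 4.2, from [9].

The matrix condition that answers the second question is the property $(**)$ of Murthy, Parthasarathy and Sriparna [8]. They introduced it to study Lipschitzian matrices, and they showed that it makes feasible problems solvable and yields a block decomposition. What is new here is its equivalence with the success of the PNM algorithm, together with the count of solutions.

### 1.3 A preview of the results

Section 2 recalls the algorithm and principal pivoting.

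Section 3 treats the first question when $\tau<\infty$ and 1 is not an eigenvalue of $M$ (theorem 3.3). In an irreducible block, the sign of the principal minors can be exceptional at only one index set. The key step is to view this sign as a polynomial over the field with two elements. One consequence is that these problems reduce in polynomial time to problems with a P-matrix, for which recent complexity bounds can be found in [4,7]. The classification fails if either assumption is dropped (counter-example 3.6).

Section 4 answers the second question for every $\tau\in(0,\infty]$ (theorem 4.3). It then determines the invariant number of solutions of a matrix with nonzero principal minors (theorem 4.4).

### 1.4 Notation and definitions

We write $[1:n]:=\{1,\dots,n\}$, $\Delta(J):=\det M_{JJ}$ and $\Delta(\varnothing):=1$. The symmetric difference of sets is denoted by $\triangle$.

A matrix is *nondegenerate*, a *P-matrix* or an *N-matrix* if its principal minors of positive order are all nonzero, all positive or all negative, respectively. It is a *Z-matrix* if its off-diagonal entries are nonpositive. It is an *S-matrix* if it maps some positive vector to a positive vector. A P-matrix is an S-matrix, and (1.1) then has exactly one solution for every $q$ [2; section 3.3].

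The *graph* of $M$ has an arc $i\to j$ when $i\ne j$ and $M_{ij}\ne0$. Its strongly connected components are the *blocks* of $M$. An index set is *closed* if no arc leaves it. The closed sets determine reachability, hence the blocks. Since $M$ is block triangular up to a permutation,

$$\Delta(J)=\prod_{\text{blocks }\beta}\Delta(J\cap\beta). \tag{1.2}$$

A block $\beta$ is *exceptional* if $M_{\beta\beta}$ is not a P-matrix.

## 2 Partitions and pivots

This section specializes the definitions of [3] to (1.1) and translates them into properties of principal pivot transforms.

### 2.1 The algorithm and its regularity condition

For $\tau\in(0,\infty]$, set

$$I(x):=\{i: x_i<0,\ y_i<0,\ |x_i-y_i|<\tau\}.$$

For $\tau=0$, set $I(x):=\{i:x_i=y_i<0\}$. A partition $(E_F,E_G,I)$ of $[1:n]$ is *admissible at* $x$ if $I=I(x)$, $y_j\le x_j$ on $E_F$, and $x_j\le y_j$ on $E_G$. Its polyhedron is

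$$\mathfrak P:=\{x:\ y_{E_F}=0,\ x_{E_G}=0,\ x_I\ge0,\ y_I\ge0\}. \tag{2.1}$$

At a point $x$ that is not a solution, the PNM algorithm chooses an admissible partition and computes a least-norm $d$ with $x+d\in\mathfrak P$. It then decreases $\theta$ by Armijo backtracking along $d$. The iteration is well defined exactly when $\mathfrak P\ne\varnothing$.

We say that the algorithm *solves* the problem from a given point if, whichever admissible partitions are chosen, it either stops at a solution or generates a bounded sequence whose accumulation points are all solutions.

**Definition 2.1 (global regularity)** A partition is *regular* if, for all $a,a',b,b'$, some $d$ satisfies

$$(Md)_{E_F}=a,\qquad d_{E_G}=a',\qquad (Md)_I\ge b,\qquad d_I\ge b'.$$

Problem (1.1) is *globally regular* for $\tau$ if every partition that is admissible at some point is regular. □

The derivatives are constant. Hence, for $\tau>0$, global regularity means exactly that every point is PNM-regular in the sense of [3; definition 3.1]. A regular partition has a nonempty polyhedron.

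We use two results of [3], both for $\tau>0$.

- An accumulation point of the PNM iterates near which the directions are bounded is a solution [3; theorem 3.6].
- The hybrid algorithm, which tries the plain Newton-min direction first, also decreases $\theta$. On (1.1), it terminates finitely if its iterates have an accumulation point that is PNM-regular and NM-regular [3; theorem 3.9]. NM-regularity holds everywhere when $M$ is nondegenerate.

**Proposition 2.2 (nonempty polyhedra suffice)** *If $M$ is nondegenerate, the level sets of $\theta$ are bounded, uniformly for $q$ in bounded sets. If moreover $\tau>0$ and all admissible partitions have nonempty polyhedra, the PNM algorithm solves (1.1) from every point.*

*Proof* By nondegeneracy, $\min(x,Mx)$ vanishes only at $x=0$. This map is positively homogeneous and differs from $H(x)$ by at most $\|q\|$ in norm, which gives the first claim. The iterates are therefore bounded. There are finitely many polyhedra (2.1), so the least-norm directions are bounded too, and [3; theorem 3.6] applies. □

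### 2.2 Principal pivoting

For $J\subseteq[1:n]$, set $(u_j,v_j):=(y_j,x_j)$ if $j\in J$, and $(u_j,v_j):=(x_j,y_j)$ otherwise. If $\Delta(J)\ne0$, then $u$ is a system of coordinates and

$$v=M^Ju+q^J.$$

The matrix $M^J$ is a *principal pivot transform* (PPT) of $M$. Passing to $(M^J,q^J)$ only exchanges the two members of some pairs. It preserves the solutions, feasibility and global regularity.

We use the following standard formulas [2; sections 2.3 and 4.1]. First,

$$\det (M^J)_{LL}=\Delta(J\triangle L)/\Delta(J). \tag{2.2}$$

Second, for $A:=M^{\{l\}}$ and $a,b\ne l$,

$$A_{ll}=\frac1{M_{ll}},\quad A_{al}=\frac{M_{al}}{M_{ll}},\quad A_{lb}=-\frac{M_{lb}}{M_{ll}},\quad A_{ab}=M_{ab}-\frac{M_{al}M_{lb}}{M_{ll}}. \tag{2.3}$$

Let $M$ be nondegenerate. By (2.3), all its PPTs have the same closed sets, and $(M^J)_{\beta\beta}=(M_{\beta\beta})^{J\cap\beta}$ for each block $\beta$. Imposing $u_j=0$ for $j\notin L$ and discarding the corresponding $v_j$ gives the *subproblem* $\mathrm{LCP}((M^J)_{LL},(q^J)_L)$. Pivoting within $L$ commutes with this restriction.

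We call $(J,i)$ a *fold* if $M^J_{ii}<0$, that is, if $\Delta(J)$ and $\Delta(J\triangle\{i\})$ have opposite signs. A nondegenerate matrix is a P-matrix if and only if it has no fold.

**Lemma 2.3 (regular partitions)** *A partition with $I=\varnothing$ is regular if and only if $\Delta(E_F)\ne0$. If $M$ is nondegenerate, a partition with $I\neq\varnothing$ is regular if and only if $(M^{E_F})_{II}$ is an S-matrix.*

*Proof* The first claim concerns a square linear system of determinant $\Delta(E_F)$. For the second, use the coordinates associated with $J=E_F$. The equalities fix the components outside $I$. What remains is to solve $w\ge b$ and $(M^J)_{II}w\ge b'$ for arbitrary $b$ and $b'$. This is possible exactly for S-matrices. □

## 3 Problems that are regular everywhere

We start with two lemmas, one on Boolean functions and one on N-matrices. They lead to the classification in section 3.2, whose consequences and limits are examined in section 3.3.

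### 3.1 Two lemmas

**Lemma 3.1 (a single exceptional vertex)** *Consider a strongly connected directed graph without loops on a finite set $\beta$, with a label $\sigma_{ij}\in\{0,1\}$ on each arc. Let $\chi:\{0,1\}^\beta\to\{0,1\}$ be nonconstant. Suppose that, whenever flipping $s_i$ changes $\chi(s)$, one has $s_j=\sigma_{ij}$ for every arc $i\to j$. Then there is $\sigma\in\{0,1\}^\beta$ such that $\sigma_{ij}=\sigma_j$ on every arc and $\chi$ is constant outside $\{\sigma\}$.*

*Proof* The case $|\beta|=1$ is trivial, so let $|\beta|\ge2$. Write $\chi$ as a multilinear polynomial over $\mathbb F_2$ and set $D_i\chi:=\chi|_{s_i=0}+\chi|_{s_i=1}$. For each arc $i\to j$, the assumption reads

$$D_i\chi=(s_j+1+\sigma_{ij})\,g_{ij}, \tag{3.1}$$

where $g_{ij}$ involves neither $s_i$ nor $s_j$.

Take a monomial of $\chi$ of maximal degree, with variable set $m\neq\varnothing$, and let $i\in m$. Then $m\setminus\{i\}$ gives a monomial of maximal degree in $D_i\chi$. By (3.1), it contains $j$ for every arc $i\to j$. Strong connectivity yields $m=\beta$. Thus every nonconstant function satisfying the assumption has degree $|\beta|$.

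It follows that $g_{ij}$ contains the monomial with variable set $\beta\setminus\{i,j\}$. By (3.1), the coefficient of the monomial $\beta\setminus\{j\}$ in $\chi$ is $1+\sigma_{ij}$. Hence $\sigma_{ij}$ depends only on $j$, and we call it $\sigma_j$.

The indicator $\prod_j(s_j+1+\sigma_j)$ of $\sigma$ also satisfies relations of the form (3.1), and so does its sum with $\chi$. That sum has degree less than $|\beta|$. It is therefore constant. □

**Lemma 3.2 (solutions for an N-matrix)** *Let $W$ be an N-matrix of order $m$. Then $W$ has no zero entry. The problem $\mathrm{LCP}(W,q)$ has exactly two solutions if $W<0$ and $q>0$. It has exactly one if $q=0$, or if $W$ has a positive entry and $q\not\ge0$.*

*Proof* The minors of orders 1 and 2 give $W_{ij}W_{ji}>0$. The case $q=0$ follows from nondegeneracy.

By (2.2), $(W^J)_{LL}$ is a P-matrix whenever $J\ne\varnothing$ and $L\cap J=\varnothing$. This has two consequences.

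First, two solutions with $y_j=0$ for a common $j$ coincide. Indeed, both solve the subproblem with $J=\{j\}$ and $L=[1:m]\setminus\{j\}$.

Second, the number of solutions is locally constant for $q$ outside the boundary of $\mathbb R^m_+$. To see this, take a solution $x$ and set $J:=\{j:x_j>0\}$ and $L:=\{j:x_j=y_j=0\}$. If $J=\varnothing$, then $q>0$ and $L=\varnothing$. Otherwise $(W^J)_{LL}$ is a P-matrix. In both cases, each nearby problem has exactly one solution near $x$. The solutions are finite in number, and by proposition 2.2 none can arrive from infinity.

Now let $q=-Wx$ with $x>0$. Then $x$ is a solution with $y=0$. By the first consequence, any other solution has $y>0$, so it is the zero vector and $q>0$.

If $W<0$, such a $q$ is positive and has exactly two solutions. If $W$ has a positive entry, $x$ can be chosen so that $q\not\ge0$, and then there is exactly one. The sets $\{q>0\}$ and $\{q\not\ge0\}$ are connected, which concludes the proof. □

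### 3.2 The classification

Suppose that 1 is not an eigenvalue of $M$ and set

$$C:=(\mathrm{Id}-M)^{-1},\qquad c:=Cq,\qquad z:=x-y.$$

Then $z$ is a system of coordinates and

$$x=Cz+c. \tag{3.2}$$

The assumption says that there is exactly one point at which $x=y$, and $c$ is the common value there. Hence both the assumption and the vector $c$ are unchanged by principal pivoting. The matrices $C$ and $M$ have the same closed sets, and therefore the same blocks.

**Theorem 3.3 (globally regular problems)** *Suppose that 1 is not an eigenvalue of $M$ and that $\tau\in[0,\infty)$. Consider the following conditions on every exceptional block $\beta$.*

(A) *The set $\beta$ is closed, and $M_{\beta\beta}$ has a PPT $W_\beta$ that is an N-matrix and for which $(\mathrm{Id}-W_\beta)^{-1}$ is a Z-matrix.*

(B) *$c_\beta\ge0$.*

*Then the following properties hold.*

1) *If (1.1) is globally regular for $\tau$, then* (A) *and* (B) *hold.*

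2) *Suppose that* (A) *holds and that $c_i\ge\tau\|(\mathrm{Id}-W_\beta)^{-1}\|_\infty$ for every index $i$ of every exceptional block $\beta$. Then (1.1) is globally regular for $\tau$.*

3) *Under* (A) *and* (B)*, problem (1.1) has exactly $2^k$ solutions, where $k$ is the number of exceptional blocks with $W_\beta<0$ and $c_\beta\ne0$.*

Thus (A) and (B) characterize global regularity for $\tau=0$. When $c$ has no zero component, they also characterize global regularity for all sufficiently small $\tau>0$.

*Proof* 1) [*Nondegeneracy*] Given $J$, choose $z_j>\tau$ on $J$ and $z_j<-\tau$ elsewhere. The partition $(J,J^c,\varnothing)$ is admissible there, so $\Delta(J)\ne0$ by lemma 2.3.

[*Signs at a fold*] Let $(J,i)$ be a fold with $i\notin J$. Consider the points with $z_i=0$, $z_j>\tau$ on $J$, and $z_j<-\tau$ elsewhere. If $x_i<0$ at one of them, the partition with $E_F=J$ and $I=\{i\}$ is admissible. It is not regular, since $M^J_{ii}<0$. Hence $x_i\ge0$ on this whole region, and (3.2) gives

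$$C_{ij}\ge0\ \text{ for } j\in J,\qquad C_{ij}\le0\ \text{ for } j\notin J\cup\{i\}. \tag{3.3}$$

[*Condition* (A)] Let $\beta$ be exceptional. Identify the subsets of $\beta$ with $\{0,1\}^\beta$, and let $\chi$ indicate those on which $\Delta$ is negative. This function is nonconstant. Label the arcs of $C_{\beta\beta}$ by $\sigma_{ij}=1$ if $C_{ij}>0$ and by $\sigma_{ij}=0$ if $C_{ij}<0$.

By (3.3), lemma 3.1 applies. There is thus a set $\sigma\subseteq\beta$ such that $\Delta$ has one sign at $\sigma$ and the opposite sign at all the other subsets of $\beta$. By (2.2), $W_\beta:=(M_{\beta\beta})^\sigma$ is an N-matrix.

Pivot on $\sigma$ and keep the same notation for the transformed problem, to which (3.3) also applies. For $i\in\beta$, the pair $(\varnothing,i)$ is now a fold, so $C_{ij}\le0$ for all $j\ne i$. For $j\notin\beta$, (1.2) shows that $(\{j\},i)$ is a fold too, so $C_{ij}\ge0$. Hence $\beta$ is closed, and $C_{\beta\beta}=(\mathrm{Id}-W_\beta)^{-1}$ is a Z-matrix.

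[*Condition* (B)] Keep these coordinates, write $W:=W_\beta$, and suppose that $c_i<0$ for some $i\in\beta$.

If $\tau=0$, take $z_i=0$ and all the other $z_j$ slightly negative. Then $E_F=\varnothing$ and $I=\{i\}$, which is not a regular partition.

Let now $\tau>0$. Fix $z_j<-\tau$ outside $\beta$, and let $\zeta:=y_\beta-x_\beta$ range over the open positive orthant. Since $\beta$ is closed, $x_\beta$ and $y_\beta$ depend only on $\zeta$. At these points,

$$E_F=\varnothing\qquad\text{and}\qquad I=\{j\in\beta:\ \zeta_j<\tau,\ y_j<0\}.$$

The set $I$ is nonempty near $\zeta=0$, and it is empty when all the $\zeta_j$ exceed $\tau$. Join two such points by a generic segment, which crosses the distinct hyperplanes among $\{\zeta_j=\tau\}$ and $\{y_j=0\}$ one at a time. At one of these crossings, a nonempty $I$ becomes empty. For each $j\in I$, the hyperplane crossed is then $\{\zeta_j=\tau\}$ or $\{y_j=0\}$.

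The functions $\zeta_j$ have independent gradients, and so do the functions $y_j$. This leaves two cases.

- The set $I$ is a singleton. Then $W_{II}<0$.
- One has $I=\{l,j\}$ and $\zeta_l-\tau=\lambda y_j$ identically. Here $\lambda>0$, because both sides are negative before the crossing. Comparing the coefficients of $x_l$ gives $\lambda W_{jl}=W_{ll}-1<0$. Since $W_{jj}<0$, row $j$ of $W_{II}$ is negative.

In neither case is $W_{II}$ an S-matrix. This contradicts lemma 2.3.

2) Pivot so that $M_{\beta\beta}=W_\beta$ for every exceptional block. By (1.2), $\Delta(J)$ is nonzero, and its sign is $(-1)^r$, where $r$ is the number of exceptional blocks that $J$ meets.

Take a partition admissible at $x$. We claim that every exceptional block $\beta$ that meets $I$ also meets $E_F$. Otherwise, $z_j\le0$ on $\beta\setminus I$ and $|z_j|\le\tau$ on $\beta\cap I$. For $i\in\beta\cap I$, condition (A) and (3.2) would then give

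$$x_i\ge c_i-\tau\sum_{j\in\beta\cap I}|C_{ij}|\ge0,$$

which contradicts $i\in I$.

By the claim, $\Delta(E_F\cup L)$ has the sign of $\Delta(E_F)$ for every $L\subseteq I$. By (2.2), $(M^{E_F})_{II}$ is a P-matrix, so the partition is regular.

3) Use the same coordinates. Each exceptional block is closed and so defines a separate problem, whose right-hand side is $q_\beta=(\mathrm{Id}-W_\beta)c_\beta$. The remaining indices form a P-matrix, so their variables are uniquely determined by the others. It is therefore enough to count the solutions of each exceptional block with lemma 3.2.

- If $c_\beta=0$, then $q_\beta=0$ and there is one solution.
- If $c_\beta\ne0$ and $W_\beta<0$, then $q_\beta>0$ and there are two.
- If $c_\beta\ne0$ and $W_\beta$ has a positive entry, there is one, provided that $q_\beta\not\ge0$.

Suppose that $q_\beta\ge0$ in the last case. By the Perron–Frobenius theorem, the irreducible Z-matrix $C_{\beta\beta}$ has a positive left eigenvector $w$, with a real eigenvalue $\gamma$. From $\gamma\,w^{\mathsf T}q_\beta=w^{\mathsf T}c_\beta>0$ we get $\gamma>0$. Then $C_{\beta\beta}$ is a nonsingular M-matrix, so its inverse $\mathrm{Id}-W_\beta$ is nonnegative. As the diagonal of $W_\beta$ is negative, $W_\beta$ has no positive entry, a contradiction. □

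### 3.3 Consequences and limits

**Corollary 3.4 (reduction to P-matrices)** *Suppose that 1 is not an eigenvalue of $M$ and that $\tau\in(0,\infty)$. Then (1.1) is globally regular for some $q$ if and only if* (A) *holds. If (1.1) is globally regular, then*

1) *the hybrid algorithm of* [3] *terminates finitely from every starting point;*

2) *for rational data, a solution can be computed in polynomial time with at most $n$ calls to a solver for problems with a P-matrix.*

*Proof* For the equivalence, apply theorem 3.3, taking $q=(\mathrm{Id}-M)c$ with $c$ large and positive.

1) The matrix is nondegenerate. Hence the iterations are well defined, the iterates are bounded, and every point is NM-regular and PNM-regular. Apply [3; theorem 3.9].

2) For each closed block $\beta$, let $\sigma$ be the set of $j\in\beta$ such that $C_{ij}>0$ for some $i\in\beta\setminus\{j\}$. By the proof of theorem 3.3, $\Delta$ has constant sign on the subsets of $\beta$ other than $\sigma$. This is also true when $\beta$ is not exceptional.

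For each $j\in\beta$, the subproblem of the block defined by $J=\sigma\triangle\{j\}$ and $L=\beta\setminus\{j\}$ therefore has a P-matrix. A solution of the block either solves one of these $|\beta|$ subproblems or is the point $u=0$ associated with $\sigma$. Test these candidates. One more call handles the indices outside the closed blocks, if there are any. □

**Examples 3.5 (both kinds of exceptional blocks occur)** Let $e:=(1,\dots,1)^{\mathsf T}\in\mathbb R^m$. The matrix $W=\frac12\mathrm{Id}-ee^{\mathsf T}$ is a negative N-matrix, and $(\mathrm{Id}-W)^{-1}$ is a Z-matrix. This gives irreducible globally regular problems with two solutions in every dimension.

The N-matrix $W=\begin{pmatrix}-1&3\\3&-1\end{pmatrix}$ has $(\mathrm{Id}-W)^{-1}=-\frac15\begin{pmatrix}2&3\\3&2\end{pmatrix}$. It gives globally regular problems with one solution and no P-property. □

**Counter-example 3.6 (both assumptions are needed for (A))** Take

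$$M=\begin{pmatrix}-1&1\\0&\lambda\end{pmatrix}\qquad\text{and}\qquad q=\begin{pmatrix}1\\0\end{pmatrix},$$

either with $\lambda=1$ and any $\tau$, or with $\lambda=2$ and $\tau=\infty$. If $1\in I(x)$, then $1+x_2=x_1+y_1<0$, so $2\in I(x)$. The partitions with $I=\varnothing$, $I=\{2\}$ or $I=\{1,2\}$ are regular by lemma 2.3. The problem is thus globally regular, although its exceptional block $\{1\}$ is not closed. □

## 4 Matrices for which the algorithm always succeeds

Regularity is sufficient for the polyhedra (2.1) to be nonempty, but it is not necessary. We now fix $M$ and require only that the algorithm succeed for all feasible $q$. Section 4.1 describes how the number of solutions varies with $q$, section 4.2 characterizes the matrices, and section 4.3 counts the solutions.

### 4.1 Crossing a wall

Let $M$ be nondegenerate. The cone $K_J:=\{q:q^J\ge0\}$ is generated by the unit vectors $e_j$ for $j\notin J$ and the columns $-M_{\cdot j}$ for $j\in J$.

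The hyperplanes $\{q:q^J_i=0\}$ are the *walls*, and the connected components of their complement are the *chambers*. In a chamber, the number of solutions is the constant

$$\nu(q):=|\{J:q\in K_J\}|.$$

A point of a wall is *simple* if it lies on no other wall. We say that $M$ has the *invariant number* $N(M)\ge1$ if $\nu\in\{0,N(M)\}$ on all chambers. This holds in particular when the number of solutions is constant in the interior of $\bigcup_JK_J$, as in Stone's definition. The empty matrix has invariant number 1.

After pivoting, any given wall has the form $\Pi=\{q:q_i=0\}$. Set

$$R:=\{j\ne i:M_{ij}=0\}.$$

For a simple point $p\in\Pi$, write $p^\pm:=p\pm\varepsilon e_i$ with $\varepsilon>0$ small, and $r(p):=|\{J\subseteq R:p\in K_J\}|$.

**Lemma 4.1 (jump of $\nu$)** *One has $\nu(p^+)-\nu(p^-)=2r(p)$ if $M_{ii}<0$, and $\nu(p^+)=\nu(p^-)$ otherwise.*

*Proof* Only the cones with a facet in $\Pi$ can contribute to the jump. The generators of such a facet have a zero $i$th entry. Since $e_i$ and $-M_{\cdot i}$ do not, the facet omits the index $i$, and it uses $-M_{\cdot j}$ only for $j\in R$.

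These cones therefore come in pairs $K_J$ and $K_{J\cup\{i\}}$ with $J\subseteq R$, and the two cones of a pair share their facet in $\Pi$. Their remaining generators are $e_i$ and $-M_{\cdot i}$. These lie on the same side of $\Pi$ exactly when $M_{ii}<0$. □

**Lemma 4.2 (invariant numbers of submatrices)** *Let $M$ be nondegenerate with an invariant number.*

1) *If $M_{ii}<0$, then $M_{RR}$ has an invariant number and $N(M)=2N(M_{RR})$.*

2) *Every principal submatrix of every PPT of $M$ has an invariant number.*

*Proof* 1) Let $s$ lie in a chamber of $M_{RR}$. Choose a simple $p\in\Pi$ with $p_R$ in the same chamber and with $p_j$ large for $j\notin R\cup\{i\}$. Then $r(p)$ is the number of solutions of $\mathrm{LCP}(M_{RR},s)$. By lemma 4.1, it equals $0$ or $N(M)/2$.

2) We first show that, for a nondegenerate matrix, having an invariant number is equivalent to the following property:

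$$\text{in every PPT, if } M_{ii}<0 \text{ and } p\ge0 \text{ is a simple point of }\Pi,\text{ then }\nu(p^-)=0. \tag{4.1}$$

An invariant number implies (4.1), by lemma 4.1 and $r(p)\ge1$.

Conversely, assume (4.1). If $\nu$ jumps at a simple point $p$, then $M_{ii}<0$ and $p\in K_J$ for some $J\subseteq R$. Pivoting on $J$ leaves row $i$ unchanged, so (4.1) shows that $\nu$ vanishes on one side. Hence adjacent chambers with $\nu>0$ have the same value of $\nu$. The chambers contained in one cone $K_J$ are connected by adjacency. Moreover, $K_J$ and $K_{J\triangle\{i\}}$ share a facet, so they contain equal or adjacent chambers. It follows that all the positive values of $\nu$ coincide.

Now suppose that $M_{LL}$ violates (4.1) at a point $s$, after some pivots within $L$. Complete $s$ with large positive entries outside $L$, and perturb it within $\Pi$ into a simple point $p\geq 0$. A solution of $\mathrm{LCP}(M_{LL},p^-_L)$, completed with zeros, solves $\mathrm{LCP}(M,p^-)$. Thus $M$ violates (4.1) as well. Finally, pivoting preserves invariant numbers. □

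### 4.2 Characterization

**Theorem 4.3 (success on all feasible problems)** *For any $M\in\mathbb R^{n\times n}$ and $\tau\in(0,\infty]$, the following are equivalent.*

(i) *For every $q$ such that (1.1) is feasible, the PNM algorithm solves it from every starting point.*

(ii) *The matrix $M$ is nondegenerate and, in each of its PPTs, every row with a negative diagonal entry is nonpositive.*

*These conditions imply that $M$ has an invariant number and that every feasible problem is solvable.*

*Proof* [(i) ⇒ (ii)] Suppose that $\Delta(J)=0$, and define $u$ and $v$ as in section 2.2. There is $\lambda\ne0$ such that, for each fixed $q$, the quantity $\lambda^{\mathsf T}u$ does not depend on $x$.

Choose values $v>u>0$ with $\lambda^{\mathsf T}u\ne0$. They determine $x$, $y$ and $q:=y-Mx$, and the resulting problem is feasible. At $x$, the only admissible partition is $(J,J^c,\varnothing)$. Its polyhedron $\{u=0\}$ is empty, which contradicts (i).

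Next suppose that, after pivoting, $M_{ii}<0$ and $M_{il}>0$ for some $l$. Define $q:=y-Mx$ from the values

$$x_i=y_i=-1,\qquad x_j=0\ \text{ and }\ y_j=\rho>0\quad\text{for } j\ne i.$$

Then $q_i=M_{ii}-1<0$. At $x$, one has $I=\{i\}$ and $E_F=\varnothing$. The polyhedron requires $x_i\ge0$ and $M_{ii}x_i+q_i\ge0$, so it is empty. Yet the point $(-q_i/M_{il})e_l$ is feasible when $\rho$ is large. This again contradicts (i).

[(ii) ⇒ (i)] Introduce the convex cone

$$\mathcal C:=\{q:\ q^J_i\ge0\text{ for every fold }(J,i)\}.$$

Every feasible $q$ belongs to $\mathcal C$, since $q^J_i=v_i-(M^Ju)_i$ and the row of a fold is nonpositive. In particular, $\mathcal C\supseteq\mathbb R^n_+$.

The interior of $\mathcal C$ meets no wall of a fold. By lemma 4.1, $\nu$ is constant on the chambers contained in $\mathcal C$, and it is positive there. Since $\bigcup_JK_J$ is closed, every $q\in\mathcal C$ is solvable. Thus $\mathcal C$ is both the set of feasible and the set of solvable right-hand sides, and $M$ has an invariant number.

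Let $q$ be feasible and let $(E_F,E_G,I)$ be any partition. The matrix of the subproblem with $J=E_F$ and $L=I$ satisfies (ii). Its fold inequalities are among those defining $\mathcal C$, so they hold. By the previous paragraph, this subproblem has a solution, which gives a point of (2.1). Proposition 2.2 concludes the proof. □

### 4.3 The invariant number

**Theorem 4.4 (invariant numbers are powers of two)** *Let $M$ be nondegenerate with an invariant number, and let $k$ be its number of exceptional blocks. Then $N(M)=2^k$, and no exceptional block is reachable from another one.*

*Proof* [*Step 1*] Call $(M',i,j)$ *bad* if $M'$ is a PPT of $M$ with

$$M'_{ii}<0,\qquad M'_{jj}<0,\qquad M'_{ij}=0,$$

and the graph of $M'$ contains a path from $i$ to $j$. We show that there is no bad triple.

Otherwise, choose a bad triple and a path $i\to l\to l'\to\dots\to j$ of least length among all bad triples, and rename the matrix $M$. The path has no forward shortcut, and its length is at least 2.

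Set $A:=M^{\{l\}}$ and $B:=M^{\{i\}}$. By (2.2), $M_{ii}B_{ll}=M_{ll}A_{ii}$. By (2.3), $A_{ii}=M_{ii}$ if $M_{li}=0$. Consequently,

$$A_{ii}>0\quad\Longrightarrow\quad M_{li}\ne0\ \text{ and one of } M_{ll},\ B_{ll}\text{ is negative}. \tag{4.2}$$

Suppose first that the length is 2, so that $l'=j$. By lemma 4.2(2), we may restrict the matrix to $\{i,l,j\}$. Applying lemma 4.2(1) at $i$, and then at $j$, shows that its invariant number is 4. By the same lemma, no PPT of this matrix has a row with a negative diagonal entry and no zero entry, since such a row would give the invariant number 2.

Now $A_{il}=M_{il}/M_{ll}$ and $A_{ij}=-M_{il}M_{lj}/M_{ll}$ are nonzero, so $A_{ii}>0$. By (4.2), the entries $M_{li}$, $M_{lj}$, $B_{li}=M_{li}/M_{ii}$ and $B_{lj}=M_{lj}$ are nonzero, and one of $M_{ll}$ and $B_{ll}$ is negative. Row $l$ of $M$ or of $B$ is then a forbidden row.

Suppose now that the length is at least 3. There are two cases.

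- $A_{ii}<0$. For every $b$ after $l'$ on the path, $M_{lb}=0$, so the pivot on $l$ leaves column $b$ unchanged. Hence $A_{ij}=0$, $A_{jj}<0$, and the arcs from $l'$ to $j$ survive. Moreover $A_{il'}=-M_{il}M_{ll'}/M_{ll}\ne0$. Thus $(A,i,j)$ is bad, with a shorter path.
- $A_{ii}>0$. For every $b$ after $l$ on the path, $M_{ib}=0$, so the pivot on $i$ leaves column $b$ unchanged. Since $M_{lj}=0$, (4.2) shows that $(M,l,j)$ or $(B,l,j)$ is bad, with a shorter path.

Both cases contradict minimality.

[*Step 2*] Let $\beta$ be an exceptional block. After pivoting within $\beta$, some $i\in\beta$ has $M_{ii}<0$. Lemma 4.2, applied to $M_{\beta\beta}$, gives $N(M_{\beta\beta})=2N(M_{RR})$, where $R=\{j\in\beta:M_{ij}=0\}$.

If $M_{RR}$ were not a P-matrix, pivots within $R$ would produce some $j\in R$ with $M_{jj}<0$, without changing row $i$. As $j$ is reachable from $i$, this would be a bad triple. Hence $N(M_{\beta\beta})=2$.

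[*Step 3*] Order the blocks so that each one depends only on itself and the preceding ones. Choose $q>0$ in a chamber, with its components in each block much larger than those in the preceding blocks. For every solution of the preceding blocks, the next block $\beta$ then has a positive right-hand side, lying in a chamber of $M_{\beta\beta}$. It therefore has $N(M_{\beta\beta})$ solutions. Multiplying over the blocks gives $N(M)=2^k$.

Finally, suppose that an exceptional block $\beta'$ is reachable from another one $\beta$. Pivot within both to obtain $M_{ii}<0$ and $M_{jj}<0$, with $i\in\beta$ and $j\in\beta'$. Then $M_{ji}=0$, since the blocks are distinct, and $M_{ij}\ne0$ by step 1. By lemma 4.2, the submatrix on $\{i,j\}$ has invariant number 2 according to row $i$, and 4 according to row $j$. This is a contradiction. □

**Corollary 4.5 (number of solutions)** *If $M$ satisfies the conditions of theorem 4.3 and has $k$ exceptional blocks, then (1.1) has exactly $2^k$ solutions for almost every feasible $q$. This number is 1 or 2 when $M$ is irreducible.*

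*Proof* Almost every $q$ lies in a chamber. Combine theorems 4.3 and 4.4. □

## 5 Conclusion

When the kink tolerance is finite and 1 is not an eigenvalue of the matrix, requiring PNM-regularity at every point leaves little room beyond P-matrices. One can only add decoupled blocks that are special N-matrices up to pivoting, and each of them has one or two solutions. Requiring that the algorithm succeed on all feasible problems leads to a different class, characterized by the signs of its principal pivot transforms. There too, the solutions of almost every feasible problem arise from one binary choice per exceptional block.

Two questions remain open. We do not know whether a globally regular problem must have a power of two as its number of solutions when $\tau=\infty$ or when 1 is an eigenvalue of $M$. Theorem 4.4 also does not cover matrices with a vanishing principal minor.
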